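\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,theorem,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AoII}{\mathrm{AoII}}
\newcommand{\MAoII}{\mathrm{MAoII}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{Sampling CTMC Sources over Preemptive Channels:\\ The Exact AoII Trade-off and the Value of Knowing the Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study a sensor that reports a finite irreducible continuous-time Markov chain (CTMC) to a monitor which holds the last received sample. Delays are i.i.d.\ with a general distribution and feedback is instantaneous. A packet is preempted when the source changes state, and may be preempted at other times only if delays are exponential. For this system we find the exact trade-off among the sampling rate, the joint law of source and estimate, and the distribution of the age of incorrect information (AoII). The achievable joint laws form an explicit polytope. For each of them, one multi-threshold policy, with at most one random choice at start-up, minimizes the sampling rate and every tail probability of AoII simultaneously. The minimum tails are convex on the polytope. For phase-type delays, this yields $\epsilon$-optimum thresholds for the mean AoII in time polynomial in the input length and $\log(1/\epsilon)$. We then show that knowing the AoII is worth only a constant factor. A Poisson sampler whose intensity depends on the source state and the estimate, but not on the age, attains the same joint law and rate with at most $3+2\sqrt2$ times the minimum mean AoII. For a prescribed joint law, this constant is the best possible. In contrast, thresholds that ignore the source state can lose an unbounded factor with four states, even when given an arbitrarily larger sampling budget.
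\end{abstract}

\section{Introduction}
We consider a source $X(t)$, modeled as an irreducible continuous-time Markov chain (CTMC) on $\mathcal N=\{1,\ldots,N\}$, and a monitor whose estimate $\hat X(t)$ is the last sample it has received. A sensor decides when to send samples over a channel with random delay. It learns of deliveries at once, and a packet in service is preempted when the source moves. The \emph{age of incorrect information} (AoII) \cite{maatouk} is the time since $X$ and $\hat X$ last agreed.

Cosandal, Akar and Ulukus \cite{cau} posed the problem of minimizing the mean AoII (MAoII) of this system under a sampling budget, with exponential delays. Their optimum policy, \emph{estimation- and state-aware transmission} (ESAT), uses one AoII threshold for each pair of estimate and source state. They find these thresholds by a search whose cost is exponential in $N$. For larger sources they propose \emph{estimation-aware transmission} (EAT), whose thresholds ignore the source state, and the \emph{single-threshold} (ST) policy. In their experiments, both outperform Poisson sampling with a single intensity.

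This leaves three questions. What performance is achievable, beyond the mean of AoII? Can the global optimum be computed efficiently? If the sensor is to be simplified, which information can it afford to ignore? We answer them for general finite sources in the model of Section~\ref{sec:model}, which contains the model of \cite{cau}. Delays may have any distribution, provided that non-exponential transmissions are not preempted voluntarily. Our contributions are as follows.
\begin{itemize}
\item We characterize the achievable joint laws of $(\hat X,X)$ as a polytope. At each of its points, one ESAT policy minimizes the sampling rate and all tail probabilities of AoII, in every error state, among all causal policies (Theorem~\ref{thm:region}). One random choice at start-up may be needed. The minimum tails are convex functions of the joint law.
\item For phase-type delays, we compute deterministic thresholds that meet the budget and are within $\epsilon$ of the optimum MAoII. The running time is polynomial in the input length and $\log(1/\epsilon)$ (Theorem~\ref{thm:poly}).
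\item We show that the age can be ignored at a bounded cost. \emph{Estimation- and state-aware Poisson sampling} (ESAP) reproduces the joint law of any policy, with no greater rate and at most $3+2\sqrt2$ times its MAoII (Theorem~\ref{thm:poisson}). The constant does not depend on the source, the delay distribution or the budget, and it is sharp when the joint law is prescribed (Theorem~\ref{thm:sharp}). When only the budget is prescribed, the worst loss lies between $2$ and $3+2\sqrt2$. We do not determine its exact value.
\item We show that threshold policies cannot ignore the source state at a bounded cost. With four states and exponential delays, EAT and ST can be worse than the optimum by any factor, even with any fixed multiple of the budget (Theorem~\ref{thm:eat}).
\end{itemize}

The main idea is to parametrize a policy by its joint law instead of its thresholds. The joint law fixes where the out-of-sync periods end, and the remaining freedom is when they end. This is a Skorokhod embedding problem with delayed and unreliable stopping, in which ESAT plays the role of Root's barrier.

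Section~\ref{sec:rw} reviews earlier work. Sections~\ref{sec:pre} and~\ref{sec:model} give the preliminaries and the model. Section~\ref{sec:opt} treats the optimum policy, Section~\ref{sec:sub} the sub-optimal policies, and Section~\ref{sec:ex} the worst-case sources. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rw}
Threshold policies for AoII go back to \cite{maatouk}, which treats symmetric sources in discrete time. For general sources, state-dependent thresholds appear in continuous time in \cite{cau}, and in discrete time in \cite{luo,harq}. These works optimize one given average cost by dynamic programming. General penalties and discrete phase-type delays are treated in \cite{cua1,cua2,cua3}, where the thresholds depend only on the estimate. That restriction is made for computational reasons: \cite{cua3} quotes an operation count of $O(N^6)$ for the ESAT method in the journal version of \cite{cau}. We know of no earlier guarantee of global $\epsilon$-optimality in time polynomial in the input length and $\log(1/\epsilon)$. Our proofs do not use the structural theorem of \cite{cau}.

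Randomized stationary policies for AoII are evaluated in \cite{salim}. For the ordinary age of information, which does not depend on the source, such policies have known guarantees \cite{kadota,banerjee}, including a factor of two in \cite{kadota}. Stochastic-order optimality for that metric is proved for queueing disciplines in \cite{bedewy}. Reproducing the occupation measure of a policy by a stationary one is a standard device \cite{altman}. It preserves additive costs of the retained state, and so gives no control of AoII once the age is dropped from the state. The Markovization of stopping times in \cite{sokolov} preserves their distribution, but uses an intensity that depends on time.

Root \cite{root} introduced barrier solutions of the Skorokhod embedding problem. Rost \cite{rost} proved, for general Markov processes, that they minimize every expected residual time. Gassiat, Oberhauser and Zou \cite{goz} characterize the barrier by an obstacle problem, with CTMCs among their examples. For zero delay, Lemmas~\ref{lem:fix}--\ref{lem:thr} below amount to the finite-state case of these results, from which we take the idea. With positive delay, the sensor cannot choose the stopping instant and its attempts can fail. Identity \eqref{eq:cycle} is what restores the monotone structure in that case.

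\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The source has $N\ge2$ states, generator $\bm Q=\{q_{ik}\}$, holding rates $\sigma_i=-q_{ii}$ and stationary law $\bm\pi$. The matrix $\bm Q^{(-j)}$ is $\bm Q$ without row and column $j$. A generic delay $D\in[0,\infty]$ has law $G$, with $\Prob(D<\infty)>0$. The probability that a packet sent in state $i$ arrives before the source moves is $\theta_i=\E[\mathrm e^{-\sigma_iD}]>0$. We use the kernels
\begin{align}
e_i(u)=\mathrm e^{-\sigma_iu},\qquad g_i(u)=\mathrm e^{-\sigma_iu}\Prob(D>u),\qquad \nu_i(\mathrm du)=\mathrm e^{-\sigma_iu}G(\mathrm du),
\end{align}
whose total masses are $1/\sigma_i$, $(1-\theta_i)/\sigma_i$ and $\theta_i$. Convolution over $[0,t]$ is denoted by $*$, and $a\wedge b=\min(a,b)$. Note that
\begin{align}\label{eq:kernel}
g_i+\nu_i*e_i=e_i.
\end{align}

\subsection{A Monotone Fixed-Point Equation}
Fix $j\in\mathcal N$, a number $x\ge0$ and a vector $\bm z=(z_i)_{i\ne j}\ge\bm0$. For a vector $\bm U=(U_i)_{i\ne j}$ of bounded measurable functions on $[0,\infty)$, let
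\begin{align}
F_i(t)&=xq_{ji}+\sum_{k\ne i,j}U_k(t)q_{ki},\label{eq:F}\\
\Phi(\bm U)_i&=g_i*F_i+\nu_i*\min(e_i*F_i,\,z_i).\label{eq:Phi}
\end{align}

\begin{lemma}\label{lem:fix}
The map $\Phi$ has a unique bounded fixed point $\bm U^{(j)}(t;x,\bm z)$. It is continuous and non-decreasing in $t$, concave in $(x,\bm z)$, and Lipschitz in $(x,\bm z)$ uniformly in $t$. Every bounded $\bm U$ with $\bm U\le\Phi(\bm U)$ satisfies $\bm U\le\bm U^{(j)}(\cdot\,;x,\bm z)$.
\end{lemma}
\begin{Proof}
By irreducibility, $\bm\omega=\bm1^\intercal(-\bm Q^{(-j)})^{-1}$ is finite and positive. It satisfies
\begin{align}\label{eq:omega}
\sum_{k\ne i,j}\omega_kq_{ki}=\sigma_i\omega_i-1\le\kappa\sigma_i\omega_i,\qquad \kappa=\max_{i\ne j}\Big(1-\frac1{\sigma_i\omega_i}\Big)<1.
\end{align}
A change of at most $\delta$ in $F_i$ changes $\Phi(\bm U)_i$ by at most $\delta/\sigma_i$. Hence $\Phi$ is a $\kappa$-contraction in the norm $\max_i\sup_t|U_i(t)|/\omega_i$. It is Lipschitz in $(x,\bm z)$, and therefore so is its fixed point. Moreover, $\Phi$ preserves order and is jointly concave in $(\bm U,x,\bm z)$. By induction, the iterates $\Phi^n(\bm0)$ are continuous and non-decreasing in $t$ and concave in $(x,\bm z)$, and their uniform limit inherits these properties. Finally, $\bm U\le\Phi(\bm U)$ implies $\bm U\le\Phi^n(\bm U)$ for all $n$.
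\end{Proof}

\section{System Model}\label{sec:model}
The system starts in sync. At most one packet is in service, and it carries the current source state. Delays are i.i.d.\ with law $G$, independent of the source, and unknown in advance. A delivery sets $\hat X$ to the value in the packet and is acknowledged immediately. A source transition preempts the packet in service. If $G$ is exponential, the sensor may also preempt at will, as in \cite{cau}. Otherwise it may not.

A \emph{policy} is any causal, possibly randomized, rule that makes finitely many attempts in finite time. Packets sent while in sync cannot change the estimate, so we assume that there are none. Let $\AoII(s)=s-\sup\{u\le s:X(u)=\hat X(u)\}$. For a horizon $L$, let $R^L$ be the expected number of attempts in $[0,L]$ divided by $L$, and let
\begin{align}
p^L_{ji}&=\frac1L\int_0^L\Prob\big(\hat X(s)=j,\,X(s)=i\big)\dd s,\\
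V^L_{ji}(t)&=\frac1L\int_0^L\Prob\big(\hat X(s)=j,\,X(s)=i,\,\AoII(s)>t\big)\dd s,\qquad i\ne j.
\end{align}
A \emph{joint law} of the policy is a limit point of $\bm p^L$. The sampling rate and the mean AoII are
\begin{align}
R=\limsup_{L\to\infty}R^L,\qquad \MAoII=\limsup_{L\to\infty}\sum_{j}\sum_{i\ne j}\int_0^\infty V^L_{ji}(t)\dd t.
\end{align}
We write $\MAoII^*(b)$ for the infimum of MAoII over all policies with $R\le b$.

\begin{definition}
Suppose that $\hat X=j$, $X=i\ne j$, and the channel is idle. An ESAT policy transmits as soon as $\AoII\ge\tau_{ji}$, where $\tau_{ji}\in[0,\infty]$. It is an EAT policy if $\tau_{ji}=\tau_j$, and an ST policy if all thresholds are equal. An ESAP policy transmits with intensity $\gamma_{ji}\in[0,\infty]$, where $\infty$ means at once. None of these policies preempts voluntarily.
\end{definition}

Following \cite{cau}, we divide time into cycles. A \emph{cycle-$j$} starts when the two processes become synchronized at $j$. It consists of an in-sync period of mean $1/\sigma_j$ and an out-of-sync period, possibly of length zero. The latter ends no later than the return of the source to $j$. Thus all moments of the cycle length are bounded uniformly over policies, and $V^L_{ji}(t)$ decays exponentially in $t$, uniformly over policies and $L\ge1$.

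\section{Optimum Transmission Policy}\label{sec:opt}
\subsection{Analysis of One Cycle}
Consider one cycle-$j$ of any policy, conditioned on the history at its start. For $i\ne j$, let $U_i(t)$ be the expected time in the cycle with $X=i$ and $\AoII\le t$. Let $I_i(t)$ be the part of that time in which the channel is idle. Jumps from $k$ to $i$ occur at rate $q_{ki}$. Therefore $F_i(t)$ in \eqref{eq:F}, with $x=1/\sigma_j$, is the expected number of entries into $i$ at which $\AoII\le t$.

\begin{lemma}\label{lem:cycle}
Under every policy,
\begin{align}\label{eq:cycle}
U_i=g_i*F_i+\nu_i*I_i,\qquad I_i\le e_i*F_i,
\end{align}
and the cycle ends with a delivery in state $i$ with probability $F_i(\infty)-\sigma_iU_i(\infty)$. Under ESAT, $I_i(t)=(e_i*F_i)(t\wedge\tau_{ji})$. Under ESAP, $I_i(\infty)=F_i(\infty)/(\sigma_i+\gamma_{ji})$.
\end{lemma}
\begin{Proof}
Consider a visit to $i$ that starts with AoII equal to $a$, and condition on the past. Suppose first that the source stays in $i$ forever. Let $\alpha(u)$ be the probability that no delivery occurs within $u$ time units. Let $\beta(u)$ be the probability that, in addition, the channel is idle at that time. We claim that
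\begin{align}\label{eq:visit}
\alpha(u)=\Prob(D>u)+\int_{[0,u]}\beta(u-s)\,G(\mathrm ds).
\end{align}
Without voluntary preemption, the sensor waits for a time $W\in[0,\infty]$ that is independent of the delay. Then $\beta(u)=\Prob(W>u)$ and $\alpha(u)=\Prob(W+D>u)$, which gives \eqref{eq:visit}. With exponential delays of rate $\mu$ and any preemptions, $\alpha'=-\mu(\alpha-\beta)$ almost everywhere and $\alpha(0)=1$, which gives \eqref{eq:visit} again.

The actual holding time is exponential and independent of these events, so the actual probabilities are $e_i\alpha$ and $e_i\beta$. By \eqref{eq:visit}, $e_i\alpha=g_i+\nu_i*(e_i\beta)$. Integrating over $0\le u\le t-a$, summing over visits and taking expectations gives the identity in \eqref{eq:cycle}. The inequality follows from $\beta\le1$. For ESAT, $\beta(u)=1\{a+u<\tau_{ji}\}$, and for ESAP, $\beta(u)=\mathrm e^{-\gamma_{ji}u}$. These give the two formulas for $I_i$. Finally, each entry into $i$ is followed within the cycle by either a delivery or a source transition, and the expected number of such transitions is $\sigma_iU_i(\infty)$.
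\end{Proof}

For $x\ge0$ and thresholds $\bm\tau=(\tau_{ji})_{i\ne j}$, let $\bm U^{\bm\tau}$ be $\sigma_jx$ times the vector $(U_i)$ of the corresponding ESAT cycle.

\begin{lemma}\label{lem:thr}
We have $\bm U^{\bm\tau}=\bm U^{(j)}(\cdot\,;x,\bm z)$ in each of the following cases.
\begin{itemize}
\item[(i)] $\bm z$ is given, and $\tau_{ji}=\inf\{t\ge0:(e_i*F_i)(t)\ge z_i\}$ with $F_i$ computed from $\bm U^{(j)}(\cdot\,;x,\bm z)$.
\item[(ii)] $\bm\tau$ is given, $z_i=U_i^{\bm\tau}(\tau_{ji})$ when $\tau_{ji}<\infty$, and $z_i\ge U_i^{\bm\tau}(\infty)$ when $\tau_{ji}=\infty$.
\end{itemize}
\end{lemma}
\begin{Proof}
By Lemma~\ref{lem:cycle}, $\bm U^{\bm\tau}$ solves
\begin{align}\label{eq:linear}
U_i=g_i*F_i+\nu_i*\big[(e_i*F_i)(\cdot\wedge\tau_{ji})\big].
\end{align}
This equation has only one bounded solution, by the contraction argument of Lemma~\ref{lem:fix}. In both cases $e_i*F_i$ is continuous, non-decreasing and zero at the origin. In case (i) this gives $\min(e_i*F_i,z_i)=(e_i*F_i)(\cdot\wedge\tau_{ji})$, so the fixed point of $\Phi$ solves \eqref{eq:linear}. In case (ii), \eqref{eq:kernel} shows that $U^{\bm\tau}_i=e_i*F_i$ up to time $\tau_{ji}$. The same equality follows, so $\bm U^{\bm\tau}$ is the fixed point of $\Phi$.
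\end{Proof}

\subsection{The Exact Trade-off}
For an $N\times N$ matrix $\bm p$ and $i\ne j$, define the linear functions
\begin{align}
f_{ji}=\sum_{k\ne i}p_{jk}q_{ki},\qquad y_{ji}=f_{ji}-\sigma_ip_{ji},\qquad z_{ji}=\frac{f_{ji}-y_{ji}/\theta_i}{\sigma_i}.
\end{align}
They will be the entry rate, the delivery rate and the idle fraction of time in the error state $(j,i)$. By definition,
\begin{align}\label{eq:pz}
p_{ji}=(1-\theta_i)f_{ji}/\sigma_i+\theta_iz_{ji},\qquad\text{and}\qquad y_{ji}\ge0\iff z_{ji}\le f_{ji}/\sigma_i.
\end{align}
Define the polytope
\begin{align}
\cP=\Big\{\bm p\ge\bm0:\ \sum_jp_{ji}=\pi_i\ \text{ for all } i,\quad y_{ji}\ge0,\ z_{ji}\ge0\ \text{ for all } i\ne j\Big\}.
\end{align}
For $\bm p\in\cP$, write $\bm z_j=(z_{ji})_{i\ne j}$ and let
\begin{align}
R(\bm p)=\sum_j\sum_{i\ne j}\frac{y_{ji}}{\theta_i},\qquad V_{ji}(t;\bm p)=p_{ji}-U^{(j)}_i(t;p_{jj},\bm z_j).
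\end{align}
Let $\bm\tau(\bm p)$ be the thresholds of Lemma~\ref{lem:thr}(i), with $(x,\bm z)=(p_{jj},\bm z_j)$ in row $j$.

We also need a start-up rule. Put $n_j=\sigma_jp_{jj}$. If $n_j=0$, then $y_{ji}\ge0$ and \eqref{eq:omega} force row $j$ of $\bm p$ to vanish. The $y_{ji}$ are the off-diagonal entries of $\bm{pQ}$, whose row sums and column sums are zero. Hence
\begin{align}\label{eq:balance}
\sum_{i\ne j}y_{ji}=\sum_{i\ne j}y_{ij}.
\end{align}
The directed graph on $\{j:n_j>0\}$ with edges $\{y_{ji}>0\}$ therefore splits into strongly connected classes with no edges between them. If there is one class, we call $\bm p$ \emph{connected}, and no start-up is used. Otherwise, the \emph{start-up} draws a class $\mathcal C$ with probability $p(\mathcal C)=\sum_{j\in\mathcal C}\sum_ip_{ji}$. It then transmits only in one chosen state of $\mathcal C$ until that state is the estimate, which takes finite mean time.

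\begin{theorem}\label{thm:region}
In the model of Section~\ref{sec:model}, the following hold.
\begin{itemize}
\item[(a)] Suppose that $\bm p^L\to\bm p$ along a sequence $L\to\infty$, under any policy. Then $\bm p\in\cP$ and, along that sequence,
\begin{align}
\liminf R^L\ge R(\bm p),\qquad \liminf V^L_{ji}(t)\ge V_{ji}(t;\bm p)\quad\text{for all } i\ne j,\ t\ge0.
\end{align}
\item[(b)] For every $\bm p\in\cP$, the ESAT policy $\bm\tau(\bm p)$, preceded by the start-up if $\bm p$ is not connected, satisfies $\bm p^L\to\bm p$, $R^L\to R(\bm p)$ and $V^L_{ji}(t)\to V_{ji}(t;\bm p)$ for all $i\ne j$ and $t\ge0$.
\item[(c)] Each $V_{ji}(t;\bm p)$ is continuous and convex in $\bm p$.
\end{itemize}
\end{theorem}
\begin{Proof}
(a) Sum the expected quantities of Lemma~\ref{lem:cycle} over the cycles-$j$ that start in $[0,L]$, and divide by $L$. This is legitimate because the type and the starting time of a cycle are known at its start. Denote the results by $\bar U_i$ and $\bar I_i$. Put $\bar p_{ji}=\bar U_i(\infty)$, and let $\bar p_{jj}$ be the corresponding in-sync time. By linearity, \eqref{eq:cycle} holds for these sums with $x=\bar p_{jj}$. Letting $t\to\infty$ and comparing with \eqref{eq:pz} gives $\bar I_i(\infty)=z_{ji}(\bar{\bm p})$. Similarly, $y_{ji}(\bar{\bm p})$ is the expected number of deliveries in $(j,i)$ divided by $L$. Both are therefore non-negative.

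Since $\bar I_i$ is non-decreasing, $\bar I_i\le\min(e_i*\bar F_i,z_{ji}(\bar{\bm p}))$. Thus $\bar{\bm U}\le\Phi(\bar{\bm U})$, and Lemma~\ref{lem:fix} gives
\begin{align}
\bar p_{ji}-\bar U_i(t)\ \ge\ \bar p_{ji}-U^{(j)}_i\big(t;\bar p_{jj},\bm z_j(\bar{\bm p})\big).
\end{align}
The part of the last cycle after time $L$ has bounded mean length and contains at most one delivery. Hence $\bar{\bm p}=\bm p^L+O(1/L)$, and the left side is $V_{ji}^L(t)+O(1/L)$. The tail bound follows from the Lipschitz property in Lemma~\ref{lem:fix}. The marginal constraint of $\cP$ holds by ergodicity of the source. Each attempt in state $i$ succeeds with conditional probability at most $\theta_i$, which gives the rate bound.

(b) Fix $j$ with $n_j>0$. The limit $\bm u=\bm U^{(j)}(\infty;p_{jj},\bm z_j)$ solves
\begin{align}
u_i=(1-\theta_i)\frac{F_i}{\sigma_i}+\theta_i\min\Big(\frac{F_i}{\sigma_i},z_{ji}\Big),\qquad F_i=p_{jj}q_{ji}+\sum_{k\ne i,j}u_kq_{ki}.
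\end{align}
This system is a contraction by \eqref{eq:omega}, and row $j$ of $\bm p$ solves it by \eqref{eq:pz}. So $u_i=p_{ji}$. By Lemmas~\ref{lem:cycle} and~\ref{lem:thr}, a cycle-$j$ of the policy spends expected time $p_{ji}/n_j$ in state $i$, of which $V_{ji}(t;\bm p)/n_j$ has $\AoII>t$. It ends with a delivery in $i$ with probability $y_{ji}/n_j$. Since no packet is preempted voluntarily, it makes $y_{ji}/(\theta_in_j)$ attempts in $i$ on average.

By \eqref{eq:balance}, $(n_j)$ is invariant for the embedded chain of cycle types. Within a class $\mathcal C$, the Markov renewal-reward theorem therefore gives the rows $j\in\mathcal C$ of the claimed limits, divided by $p(\mathcal C)$. Averaging over the start-up proves (b). If $\bm p$ is connected, the rows with $n_j=0$ have zero thresholds. In those rows the estimate follows each source transition with positive probability, so it reaches the only class in finite mean time.

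(c) This follows from Lemma~\ref{lem:fix}, because $(p_{jj},\bm z_j)$ is linear in $\bm p$.
\end{Proof}

Let $A(\bm p)=\sum_j\sum_{i\ne j}\int_0^\infty V_{ji}(t;\bm p)\dd t$ and $\cP_b=\{\bm p\in\cP:R(\bm p)\le b\}$. Since the tails decay exponentially and uniformly, $A$ is continuous and convex, and Theorem~\ref{thm:region} gives
\begin{align}\label{eq:program}
\MAoII^*(b)=\min_{\bm p\in\cP_b}A(\bm p).
\end{align}

\begin{remark}
The thresholds $\bm\tau(\bm p)$ do not depend on a choice of metric. Any average distortion is linear in $\bm p$. Any average of non-decreasing, polynomially bounded penalties $\psi_{ji}(\AoII)$ is a linear term plus a positive mixture of tails. Hence minimizing one such quantity, subject to upper bounds on any number of others and on the rate, is a convex program over $\cP$, and an ESAT policy solves it. This includes bounds on the probability that AoII exceeds a deadline.
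\end{remark}

\begin{remark}\label{rem:dense}
Let $\bm p^0$ be the joint law of holding one estimate forever, so that $R(\bm p^0)=0$. Let $\bm p^1$ be the joint law of the policy with all thresholds zero. It has $p^1_{jj}>0$ for all $j$, and $y_{ji}(\bm p^1)>0$ whenever $q_{ji}>0$. Every mixture that gives positive weight to $\bm p^1$ is connected. Mixing in small amounts of $\bm p^0$ and $\bm p^1$ shows that connected laws are dense in $\cP_b$ for $b>0$.
\end{remark}

\subsection{Computing the Thresholds}
Lemma~\ref{lem:thr} turns a joint law into thresholds by one forward sweep for each estimate. Start with all thresholds infinite and increase $t$. When $U_i(t)$ reaches $z_{ji}$, set $\tau_{ji}=t$ and continue. Thus $N-1$ monotone line searches replace a search in $N-1$ dimensions. Combining the sweep with \eqref{eq:program} gives the following result, proved in Appendix~\ref{app:poly}.

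\begin{theorem}\label{thm:poly}
Suppose that the delay is phase-type. Let its representation, $\bm Q$, $b>0$ and $\epsilon\in(0,1)$ be rational. A deterministic algorithm computes, in time polynomial in the input length and $\log(1/\epsilon)$, an ESAT policy with $R\le b$ and $\MAoII\le\MAoII^*(b)+\epsilon$. The policy needs no start-up.
\end{theorem}

\section{Sub-Optimal Transmission Policies}\label{sec:sub}
\subsection{Ignoring the Age: The ESAP Policy}
For $\bm p\in\cP$, define the intensities $\gamma_{ji}(\bm p)=y_{ji}/(\theta_iz_{ji})$, with $\gamma_{ji}(\bm p)=\infty$ when $z_{ji}=0$.

\begin{theorem}\label{thm:poisson}
In the model of Section~\ref{sec:model}, let $\bm p\in\cP$. The ESAP policy $\bm\gamma(\bm p)$, preceded by the start-up if $\bm p$ is not connected, has joint law $\bm p$, sampling rate $R(\bm p)$, and
\begin{align}
\MAoII\le(3+2\sqrt2)\,A(\bm p).
\end{align}
More generally, for every real $m\ge1$, its long-run average of $\AoII^m$ is at most
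\begin{align}
C_m=\left(\frac{m}{(m+1)^{1/(m+1)}-1}\right)^{m+1}
\end{align}
times that of any policy with joint law $\bm p$.
\end{theorem}
\begin{Proof}
Fix $j$ with $n_j>0$. By Lemma~\ref{lem:cycle}, $n_j$ times the expected occupation times of an ESAP cycle-$j$ solve
\begin{align}
u_i=\Big(\frac{1-\theta_i}{\sigma_i}+\frac{\theta_i}{\sigma_i+\gamma_{ji}}\Big)\Big(p_{jj}q_{ji}+\sum_{k\ne i,j}u_kq_{ki}\Big).
\end{align}
This system is a contraction. Since $z_{ji}=f_{ji}/(\sigma_i+\gamma_{ji})$, its solution is $u_i=p_{ji}$. So the cycles of $\bm\gamma(\bm p)$ and $\bm\tau(\bm p)$ have the same expected time, entries, deliveries and attempts in each state. The joint law and the rate follow as in Theorem~\ref{thm:region}(b).

Let $S$ and $T$ be the out-of-sync durations in a cycle-$j$ under $\bm\gamma(\bm p)$ and $\bm\tau(\bm p)$, respectively, and put $r=m+1$. A period of length $T$ contributes $T^r/r$ to the integral of $\AoII^m$. Both policies start cycles-$j$ at rate $n_j$. By Theorem~\ref{thm:region}, it suffices to prove
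\begin{align}\label{eq:goal}
\E[S^r]\le C_m\E[T^r].
\end{align}

\emph{Step 1: A common process.} Measure time from the loss of synchronization. Run the source until its return $\zeta$ to $j$, regardless of deliveries. Attach an independent delay $D$ to each visit, to be used by the one packet that either policy may send in it. Call a visit that starts at time $a$ \emph{ripe} from time $a+D$ until it ends. Let $Z_t$ record the source state, whether the visit is ripe and, if it is not, the time elapsed in it. Put $Z_t=\partial$ for $t\ge\zeta$. Then $Z$ is a strong Markov process, whose filtration we denote by $(\mathcal F_t)$.

A policy that waits for a time $W$ delivers at $a+W+D=(a+D)+W$, if the visit lasts that long. We may therefore regard the waiting as taking place after ripening. Thus $T$ is the first time at which a visit to some $i$ has been ripe for $(\tau_{ji}-a)^+$ time units, or $\zeta$ if there is none. In particular, $T$ is an $(\mathcal F_t)$-stopping time. Next, place Poisson marks at rate $\gamma_{ji}$ during ripe visits to $i$, and mark every ripe instant if $\gamma_{ji}=\infty$. Mark $\zeta$ as well. Then we may take $S$ to be the time of the first mark.

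Let $w(\xi)$ be the mean time until the first mark when $Z$ starts from $\xi$. This function is bounded, and $w(\partial)=0$. The two policies have the same expected number of entries into each state, and neither can end an unripe visit. They therefore have the same expected occupation measure on the unripe states. Their total times in each source state agree, so their ripe times agree too. Their delivery probabilities also agree. Consequently $Y=w(Z_T)$ has the same law as $w(Z_S)$, and
\begin{align}\label{eq:J}
J:=r\,\E\int_0^Tw(Z_t)^m\dd t=r\,\E\int_0^Sw(Z_t)^m\dd t.
\end{align}

\emph{Step 2: $J$ controls $S$.} We use a standard argument of Garsia--Neveu type. By the Markov property and H\"older's inequality,
\begin{align}
\E[S^r]=mr\,\E\int_0^St^{m-1}(S-t)\dd t=mr\,\E\int_0^St^{m-1}w(Z_t)\dd t\le m\,\E[S^r]^{1-1/m}J^{1/m}.
\end{align}
Since $\E[S^r]$ is finite,
\begin{align}\label{eq:step2}
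\E[S^r]\le m^mJ.
\end{align}

\emph{Step 3: $J$ controls $Y$.} Let $H_t=w(Z_t)1\{t<S\}$. In the filtration of $Z$ and the marks, $M_t=H_t+t\wedge S$ is the conditional expectation of $S$. It is therefore a square-integrable martingale, and we take its c\`adl\`ag version. Apply It\^o's formula to $H^r$ and drop the non-negative continuous quadratic-variation term:
\begin{align}
0=H_S^r\ \ge\ H_0^r+r\int_0^SH_{t-}^m\dd M_t-r\int_0^SH_t^m\dd t+\sum_{0<t\le S}\big(H_t^r-H_{t-}^r-rH_{t-}^m\Delta H_t\big).
\end{align}
The stochastic integral has mean zero because $H$ is bounded. Every term of the sum is non-negative by convexity. If $w(Z_S)>0$, then $S$ is a mark of finite intensity, so it falls strictly inside a ripe interval almost surely. In that case $H$ jumps from $w(Z_S)$ to $0$ at time $S$, and this jump contributes $m\,w(Z_S)^r$. Taking expectations gives
\begin{align}\label{eq:step3}
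m\,\E[Y^r]\le J.
\end{align}

\emph{Step 4: $T$ and $Y$ control $J$.} On $\{t<T\}$, the first mark at or after $t$ is no later than the first mark at or after $T$. The strong Markov property at $T$ gives $w(Z_t)\le\E[T-t+Y\mid\mathcal F_t]$ on this event. By Jensen's inequality and \eqref{eq:J},
\begin{align}\label{eq:step4}
J\le r\,\E\int_0^T(T-t+Y)^m\dd t=\E[(T+Y)^r]-\E[Y^r].
\end{align}

Put $v=\E[Y^r]$. Minkowski's inequality and \eqref{eq:step4} give $\E[T^r]^{1/r}\ge(J+v)^{1/r}-v^{1/r}$. The right side is non-increasing in $v$, so \eqref{eq:step3} yields
\begin{align}
\E[T^r]\ge\frac Jm\,\big(r^{1/r}-1\big)^r.
\end{align}
Together with \eqref{eq:step2}, this proves \eqref{eq:goal}. Finally, $C_1=(\sqrt2-1)^{-2}=3+2\sqrt2$.
\end{Proof}

Theorem~\ref{thm:poisson}, \eqref{eq:program} and Remark~\ref{rem:dense} give a guarantee for the problem of \cite{cau}.

\begin{corollary}\label{cor:budget}
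In the model of Section~\ref{sec:model}, for every $b>0$ and $\epsilon>0$, some ESAP policy without start-up has $R\le b$ and $\MAoII\le(3+2\sqrt2)\MAoII^*(b)+\epsilon$. With the start-up, one can take $\epsilon=0$.
\end{corollary}

The relation $z_{ji}=f_{ji}/(\sigma_i+\gamma_{ji})$ holds for every ESAP policy with joint law $\bm p$. Hence $\bm p$ determines the intensities in all error states that are entered at a positive rate. The next result, proved in Section~\ref{sec:ladder}, therefore shows that no other choice improves the constant for a prescribed joint law.

\begin{theorem}\label{thm:sharp}
For every $C<3+2\sqrt2$, there are a finite irreducible source, an exponential delay and a connected $\bm p\in\cP$ such that the ESAP policy $\bm\gamma(\bm p)$ has $\MAoII>C\,A(\bm p)$.
\end{theorem}

\subsection{Ignoring the Source State: The EAT and ST Policies}
There is no counterpart of Corollary~\ref{cor:budget} for EAT, and hence none for ST, even with a larger budget. The proof is in Section~\ref{sec:four}.

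\begin{theorem}\label{thm:eat}
For every $\delta\in(0,1/2]$ and $b<\infty$, there are a four-state irreducible source and an exponential delay such that $\MAoII^*(1)\le3\delta$, while every EAT policy with $R\le b$ has $\MAoII\ge1/100$.
\end{theorem}

\section{Worst-Case Examples}\label{sec:ex}
\subsection{Ladder Source: Proof of Theorem~\ref{thm:sharp}}\label{sec:ladder}
The source below reaches the same states both at the start of an error and after a long detour. Thresholds tell these two cases apart, while ESAP cannot.

Take integers $h\ge1$, $K>h$ and $n$. Put $\rho=2^{1/(2h)}$ and $s=\rho^{-2}$, so that $s^h=1/2$. The source has a state $0$, \emph{rungs} $1,\ldots,K$ and \emph{lines} $1,\ldots,K$.
\begin{itemize}
\item State $0$ moves to rung $1$ at rate $1$.
\item Rung $k$ has holding rate $n$. With probability $s$ it moves to rung $k+1$, or to $0$ if $k=K$. Otherwise it moves to line $k$.
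\item Line $k$ consists of $n$ states in series, each with holding rate $n\rho^{-k}$. It leads to rung $k-h$, or to $0$ if $k\le h$.
\end{itemize}
Delays are exponential with rate $n^2$. When the estimate is $0$, use threshold $1/2$ on the rungs and $\infty$ on the lines. For all other estimates, use threshold $0$. Let $\bm p$ be the resulting joint law. It is connected, since every estimate leads to $0$, and $A(\bm p)$ is at most the MAoII of this policy.

Let $n\to\infty$ with $h$ and $K$ fixed. For estimates other than $0$, both this policy and $\bm\gamma(\bm p)$ transmit at once, so these estimates contribute $o(1)$ to MAoII. Also $p_{00}=\pi_0-o(1)$ stays bounded away from zero. It therefore suffices to compare the limits of $\E[S^2]$ and $\E[T^2]$ for a cycle-$0$. In the limit, the rungs take no time and line $k$ takes time $\rho^k$. Expected counts and second moments converge, because the number of rungs and lines visited before the source returns to $0$ has a geometric tail and a law that does not depend on $n$.

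In the limit, the threshold policy lets the source climb, and the period ends right after the first line. Line $k$ is traversed with probability $(1-s)s^{k-1}$, so
\begin{align}
\E[T^2]=\sum_{k=1}^K(1-s)s^{k-1}\rho^{2k}=K(1-s)/s.
\end{align}
Rung $k$ is entered and passed during the climb with probability $s^{k-1}$. If $k\le K-h$, it is also entered from line $k+h$ with probability $(1-s)s^{k-1}/2$, and a delivery follows. ESAP has the same expected numbers of entries and deliveries. Hence it passes each visit to a rung without a delivery with probability at least
\begin{align}
c=\big(1+(1-s)/2\big)^{-1},
\end{align}
and it never transmits on the lines.

Let $w_k$ be the limiting mean remaining duration under ESAP on entering rung $k$. Put $u_k=w_k/\rho^k$, with $u_k=w_k=0$ for $k\le0$. ESAP also traverses line $k$ an average of $(1-s)s^{k-1}$ times. Expanding the square of the sum of the traversed lengths gives
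\begin{align}\label{eq:ratio}
\E[S^2]=\sum_{k=1}^K(1-s)s^{k-1}\rho^k(\rho^k+2w_{k-h}),\qquad \frac{\E[S^2]}{\E[T^2]}=1+\frac{\sqrt2}K\sum_{k=1}^Ku_{k-h}.
\end{align}
For $h<k<K$, we have $w_k\ge c\,[sw_{k+1}+(1-s)(\rho^k+w_{k-h})]$, that is,
\begin{align}
u_k\ge c(1-s)+\frac c\rho\,u_{k+1}+\frac{c(1-s)}{\sqrt2}\,u_{k-h}.
\end{align}
Let $\lambda$ be the sum of the last two coefficients. Using $1-1/\rho=(1-s)\rho/(1+\rho)$, we find
\begin{align}
1-\lambda=\frac{c(1-s)}{a_h}>0,\qquad a_h=\Big(\frac12+\frac\rho{1+\rho}-\frac1{\sqrt2}\Big)^{-1}.
\end{align}
Induction on $l$ shows that $u_k\ge a_h(1-\lambda^l)$ whenever $lh<k\le K-l$. As $K\to\infty$, the lower limit of the ratio in \eqref{eq:ratio} is therefore at least $1+\sqrt2\,a_h$. As $h\to\infty$, $a_h\to2+\sqrt2$, and this bound tends to $3+2\sqrt2$. Choosing $h$, then $K$, then $n$ large proves the theorem. \hfill$\blacksquare$

\subsection{Symmetric Source}\label{sec:sym}
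We show that the constant in Corollary~\ref{cor:budget} cannot be less than $2$. Take zero delay and $q_{ik}=\sigma/(N-1)$ for $i\ne k$, with $\sigma=\sqrt N$. The single threshold $1/b$ has $R\le b$. Its out-of-sync periods last at most $1/b$, so $\MAoII^*(b)\le1/(2b)$.

Now take any ESAP policy with $R\le b$. Its out-of-sync duration $S_j$ in a cycle-$j$ satisfies $\Prob(S_j>t)=\bm1^\intercal\mathrm e^{t\bm B_j}\bm1/(N-1)$, where $\bm B_j$ is a symmetric sub-generator on the states of finite intensity. By the spectral theorem, the law of $S_j$ is a mixture of exponentials and an atom at zero. Thus $\E[S_j^2]\ge2\E[S_j]^2$. The total cycle rate $\bar n=\sum_jn_j$ is at most $b+\sigma/(N-1)$, and $\sum_jn_j\E[S_j]=1-\bar n/\sigma$. By the Cauchy--Schwarz inequality,
\begin{align}
\MAoII\ge\sum_jn_j\E[S_j]^2\ge\frac{(1-\bar n/\sigma)^2}{\bar n}\ge\frac{1-o(1)}b\qquad\text{as }N\to\infty.
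\end{align}

\subsection{Four-State Source: Proof of Theorem~\ref{thm:eat}}\label{sec:four}
Let the delay have rate $\mu=1/\delta$, and let the non-zero transition rates be
\begin{align}
q_{12}=q_{21}=q_{31}=q_{41}=1,\qquad q_{13}=\delta,\qquad q_{34}=q_{43}=\Lambda.
\end{align}
Then $\pi_1=\pi_2=1/(2+\delta)$ and $\pi_3+\pi_4\le\delta/2$.

Consider the policy that transmits at once in states $1,2$ and never in states $3,4$. Its rate is at most the total rate of entries into states $1$ and $2$, which is $\pi_1(1+\delta)+\pi_2=1$. It is out of sync for a fraction of time at most $\delta/2+1/\mu=3\delta/2$. Let $w$ and $w'$ be the largest mean remaining out-of-sync times from $\{1,2\}$ and from $\{3,4\}$. Then $w\le1/\mu+(\delta/\mu)w'$ and $w'\le1+w$, so both are at most $1/(1-\delta)\le2$. The elapsed and the remaining out-of-sync times have the same time average. Hence $\MAoII\le3\delta$.

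Now take an EAT policy with joint law $\bm p$. When the source is in state $1$ and out of sync, AoII is at least the time since it entered that state. If $p_{11}\le1/5$, it follows that
\begin{align}
\MAoII\ge\tfrac18\big(\pi_1\mathrm e^{-(1+\delta)/8}-\tfrac15\big)>1/100.
\end{align}
Suppose instead that $p_{11}>1/5$. Out-of-sync periods with estimate $1$ then start in state $2$ at rate at least $1/5$, and in state $3$ at rate at least $\delta/5$. If $\tau_1\ge1$, a period of the first kind lasts at least one time unit with probability at least $1/\mathrm e$, so $\MAoII\ge1/(10\mathrm e)>1/100$. If $\tau_1<1$, a period of the second kind is still in $\{3,4\}$ at age $\tau_1$ with probability at least $1/\mathrm e$. From then on, each attempt is preempted and followed by another with probability $\Lambda/(\Lambda+\mu+1)$. Therefore $R\ge\delta\Lambda/(5\mathrm e(\mu+1))$, which exceeds $b$ for large $\Lambda$. \hfill$\blacksquare$

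\section{Conclusions}\label{sec:conc}
For CTMC sources with preemption at source transitions, the joint law of source and estimate determines the least sampling rate and the stochastically least AoII. Multi-threshold policies attain both, and for phase-type delays they can be optimized for MAoII in polynomial time. The worst-case guarantees reverse the usual order of simplification: dropping the age costs at most a factor $3+2\sqrt2$, while dropping the source state from the thresholds can cost any factor. The exact worst-case loss under a budget alone, which lies in $[2,3+2\sqrt2]$, remains open. Our results do not cover delayed feedback, channels that deliver outdated packets, or voluntary restarts under non-exponential delays.

\section*{Appendices}
\appendix
\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
Let $\ell$ be the total bit length of the input, including $\epsilon$. Call a quantity \emph{moderate} if it is at most $2^{\mathrm{poly}(\ell)}$. The $\theta_i$, the $\omega_i$, $\kappa$ and the mean hitting times of the source are rationals of polynomial length. In particular, $\cP_b$ is a rational polytope. A hitting time exceeds $2k$ times the largest mean hitting time with probability at most $2^{-k}$. Using this and the contraction in Lemma~\ref{lem:fix}, we can compute a moderate $B\ge2$ with the following properties, for all $j$ and $x\in[0,1]$. Each $U_i^{(j)}(t;x,\bm z)$ is $B$-Lipschitz in $\bm z$ in the maximum norm. For all thresholds, each $U^{\bm\tau}_i(t)$ is $B$-Lipschitz in $t$, and
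\begin{align}\label{eq:tail}
\sum_{i\ne j}\big(U^{\bm\tau}_i(\infty)-U^{\bm\tau}_i(t)\big)\le B\mathrm e^{-t/B}.
\end{align}
By Lemma~\ref{lem:thr}(i), it follows that $0\le A\le NB^2$ on $\cP$.

\emph{Step 1: Evaluating given thresholds.} An out-of-sync period is a multi-regime absorbing chain, as in \cite{cau}. Its transient states are pairs of a source state and either ``idle'' or a delay phase. The sub-generator is constant between successive thresholds. At time $\tau_{ji}$, the mass in $(i,\text{idle})$ moves according to the initial distribution of the delay. Thus $U_i^{\bm\tau}(t)$, $U_i^{\bm\tau}(\infty)$ and $\int_0^\infty(U_i^{\bm\tau}(\infty)-U_i^{\bm\tau}(t))\dd t$ are sums of $O(N)$ terms. Each term is a product of at most $N$ sub-stochastic matrix exponentials with rational factors. By scaling and squaring, these quantities can be computed within $\delta$ in time polynomial in $\ell$, $\log(1/\delta)$ and the bit lengths of $x$, $t$ and $\bm\tau$.

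\emph{Step 2: The forward sweep.} Take a rational $\bm p\in\cP$, a row $j$, $x=p_{jj}$ and $\delta\in(0,1)$. Let $t_{\max}=\lceil B\ln(B/\delta)\rceil$. Start with $t_0=0$ and all thresholds infinite and unassigned. Let $d(t)$ be the maximum of $U_i^{\bm\tau}(t)-z_{ji}$ over the unassigned states. This function is non-decreasing and $B$-Lipschitz, and we maintain $d(t_0)\le\delta$. Let $\tilde d$ be its value when each term is computed within $\delta/4$.

If $\tilde d(t_{\max})\le\delta/2$, stop. Otherwise, choose $t=t_0$ if $\tilde d(t_0)\ge-\delta/2$. Failing that, bisect $[t_0,t_{\max}]$ until a point $t$ with $|\tilde d(t)|\le\delta/2$ is found. This happens before the interval becomes shorter than $\delta/(2B)$. For the state $i$ that attains $\tilde d(t)$, we have $|U^{\bm\tau}_i(t)-z_{ji}|\le\delta$. Assign $\tau_{ji}=t$, set $t_0=t$, and repeat while unassigned states remain. The assignment does not change $\bm U^{\bm\tau}$ on $[0,t]$, so it preserves the invariant and all earlier estimates.

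At termination, \eqref{eq:tail} gives $U_i^{\bm\tau}(\infty)\le z_{ji}+2\delta$ for every unassigned state. By Lemma~\ref{lem:thr}(ii), $\bm U^{\bm\tau}=\bm U^{(j)}(\cdot\,;p_{jj},\bm z')$ for some $\bm z'$ within $2\delta$ of $\bm z_j$. Hence $\bm U^{\bm\tau}$ is uniformly within $2B\delta$ of $\bm U^{(j)}(\cdot\,;p_{jj},\bm z_j)$. By \eqref{eq:tail}, the corresponding tail integrals differ by $O(B\delta t_{\max})$ each. So $A(\bm p)$ can be computed to $k$ bits in time polynomial in $\ell$, $k$ and the length of $\bm p$.

\emph{Step 3: Convex minimization.} We use the following result \cite[Corollary~4.3.12]{gls}. Suppose that a convex body is given by a weak membership oracle, an enclosing radius and an explicit ball inside it. Then weak optimization of a linear function over it takes oracle-polynomial time. That is, one can find a point within $\delta$ of the body whose value is at most $\delta$ above the value at any point at depth $\delta$ inside it.

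Apply this result to $\mathcal K=\{(\bm p,a):\bm p\in\cP_b,\ A(\bm p)\le a\le NB^2+1\}$, using coordinates on the affine hull of $\cP_b$, with objective $a$. Linear programming gives a ball in $\cP_b\times[NB^2,NB^2+1]\subset\mathcal K$ whose radius $r_0$ has a moderate inverse. Membership in $\cP_b$ is tested exactly, and Step~2 completes the weak membership oracle. Moving the output a fraction $\delta/(r_0+\delta)$ of the way to the center of the ball puts it in $\mathcal K$. Moving a true minimizer a fraction $\delta/r_0$ of the way puts it at depth $\delta$. Both moves change the objective by a moderate multiple of $\delta$. We thus obtain a rational $\bm p^*\in\cP_b$ with $A(\bm p^*)\le\MAoII^*(b)+\epsilon/3$.

\emph{Step 4: Meeting the budget without a start-up.} The laws $\bm p^0$ and $\bm p^1$ of Remark~\ref{rem:dense} come from stationary laws of finite rational CTMCs, so they have polynomial length. Put
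\begin{align}
\bm p=(1-\eta-\eta')\bm p^*+\eta\bm p^0+\eta'\bm p^1,\qquad \eta=\frac\epsilon{6NB^2},\qquad \eta'=\eta\min\Big(1,\frac b{2R(\bm p^1)}\Big).
\end{align}
Then $R(\bm p)\le b-\eta b/2$, and convexity gives $A(\bm p)\le\MAoII^*(b)+2\epsilon/3$. All $1/p_{jj}$ are moderate, and so is $1/y_{ji}$ whenever $q_{ji}>0$.

Run Step~2 on $\bm p$. By Lemma~\ref{lem:cycle}, the transition probabilities, mean lengths and mean attempt counts of the resulting cycles are affine in $\bm U^{\bm\tau}(\infty)$, with moderate coefficients. Their mean AoII areas are the tail integrals divided by $n_j$. In polynomial time, we can therefore bring all of these within any prescribed $2^{-\mathrm{poly}(\ell)}$ of their values under $\bm\tau(\bm p)$. In particular, the embedded chain remains irreducible.

By the Markov chain tree theorem \cite{tree}, its stationary probability at $j$ is proportional to the sum, over spanning trees directed to $j$, of the products of transition probabilities. There are at most $N^N$ trees in all. A tree inside the transition graph of the source shows that the normalizing constant has a moderate inverse. Every mean cycle length is at least $1/\max_i\sigma_i$. Hence the renewal-reward ratios $R$ and MAoII have moderate Lipschitz constants in the cycle parameters, near their values under $\bm\tau(\bm p)$. Polynomially many bits therefore make the error in $R$ at most $\eta b/2$ and the error in MAoII at most $\epsilon/3$. \hfill$\blacksquare$

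\end{document}
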